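\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{mydef}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mmd}{\mathrm{MMD}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\title{Limits of Tractable Expected Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic circuits allow kernel discrepancies to be computed exactly, provided that the kernel can be integrated against them. We show that this requirement can remove almost all of a kernel's ability to tell distributions apart. We construct two polynomial-size hidden Markov models on $n$ variables whose total variation distance is at least $1-2^{-n^c}$, for a constant $c>0$. For every kernel bounded by one, either their maximum mean discrepancy is below $2^{-n^c}$, or expected kernels are \#P-hard to compute on every vtree, under reductions with polynomial advice. The kernel may be chosen after the models and may have any representation. For kernel circuits we obtain an unconditional size lower bound of $2^{n^c}$. For probabilistic circuits with negative weights, the hardness extends to unbounded kernels normalized by their second moment, and hence to Stein kernels and to expected predictions. The proofs rest on a robust hardness theorem: even an exponentially small correlation with a suitably wired product of Hadamard matrices makes a function \#P-hard to integrate.
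\end{abstract}

\section{Introduction}

Kernel methods compare two distributions through expectations of a kernel. These expectations are usually estimated from samples. \citet{li21} showed that they can be computed exactly when the distributions and the kernel are circuits with matching structure. This gives exact algorithms for the maximum mean discrepancy (MMD) and for expected predictions of kernel regressors. When the target circuit is deterministic, it also gives one for the kernelized discrete Stein discrepancy.

An exact discrepancy is useful only if it is large when the distributions are far apart. In high dimension no fixed kernel has this property, and the usual remedy is to learn the kernel \citep{suth17,liu20}. With sampling, a suitable kernel always exists: for circuits $p$ and $q$, the sign of $p-q$ is easy to evaluate and defines a kernel whose MMD is twice the total variation distance. Whether exact computation can replace sampling therefore depends on the following question. \emph{Can any two distant tractable distributions be separated by a kernel whose expectations are tractable?}

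In this paper we show that the answer is no, unless $\#\mathrm P\subseteq\mathrm{FP}/\poly$, and that this assumption is necessary. The counterexample is a pair of hidden Markov models (HMMs) on the same variable order, so the two circuits are compatible. A polynomial-time test identifies the model from a single sample. Yet every bounded kernel that gives the pair even a stretched-exponentially small discrepancy is \#P-hard to integrate. No new kernel language, integration algorithm or choice of vtree can avoid this.

We then treat unbounded kernels, which include Stein kernels, using a second pair of circuits. Both results follow from one reduction. It regards a function with a very small distinguishing advantage as a badly corrupted copy of a hard function, and removes the corruption with an error-detecting code that a small HMM can implement.

\section{Expected Kernels}
\label{sec:ek}

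We consider $n$ categorical variables with domains of size polynomial in $n$. For a positive semidefinite kernel $k$ and distributions $p,q$, write
\[
M_k(p,q)=\E_{x\sim p,\,x'\sim q}[k(x,x')],\qquad
\mmd_k^2(p,q)=M_k(p,p)+M_k(q,q)-2M_k(p,q),
\]
as in \citet{gretton12}, and let $\tv(p,q)=\frac12\sum_x|p(x)-q(x)|$. Probabilistic circuits (PCs) and vtrees are recalled in Section~\ref{sec:circ}.

For one fixed pair of distributions an expected kernel is just a number. Tractability concerns varying inputs, as it does in the algorithm of \citet{li21}.

\begin{mydef}[Tractable Kernel]
Fix kernels $k_n$ and vtrees $\mathcal V_n$. The \emph{expected kernel problem} takes two PCs $r,r'$ structured by $\mathcal V_n$, with non-negative rational parameters, and an integer $a$ in unary. It asks for $M_{k_n}(r,r')$ to within $2^{-a}$. The kernels are \emph{tractable} if, for some choice of vtrees, this problem can be solved in polynomial time with polynomial advice.
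\end{mydef}

The advice can hold the output of any kernel learning procedure, however expensive. Accordingly, \emph{\#P-hard} always means hard under polynomial-time oracle reductions with polynomial advice. If such a problem is tractable then $\#\mathrm P\subseteq\mathrm{FP}/\poly$, and the polynomial hierarchy collapses \citep{kl80}.

\begin{thm}
\label{thm:main}
There are a constant $c>0$ and HMMs $p_n,q_n$ on the same $n$ ordered variables, constructible in polynomial time, with the following properties for large $n$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\tv(p_n,q_n)\ge1-2^{-n^c}$, and a polynomial-time test attains this advantage.
\item If $|k_n|\le1$ and $\mmd_{k_n}(p_n,q_n)\ge2^{-n^c}$ for all large $n$, then the expected kernel problem is \#P-hard for every choice of vtrees.
\item Every such $k_n$ has a projection $k_n(\cdot,x')$ that requires circuits of size $2^{n^c}$ on every vtree, even if negative weights are allowed.
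\end{enumerate}
\end{thm}

Some normalization is needed, since scaling a kernel scales its MMD. The next theorem replaces boundedness by a much weaker condition on the second moment.

\begin{thm}
\label{thm:l2}
There are a constant $c>0$ and strictly positive PCs $p_n,q_n$ with signed parameters and a common vtree, constructible in polynomial time, such that $\tv(p_n,q_n)\ge1-n^{-c}$ for large $n$ and the following holds. If
\[
\E_{x,x'\sim q_n}[k_n(x,x')^2]\le1\quad\text{and}\quad\mmd_{k_n}(p_n,q_n)\ge2^{-n^c}
\]
for all large $n$, then the expected kernel problem is \#P-hard for every choice of vtrees.
\end{thm}

We prove both theorems in Section~\ref{sec:action}, after developing their common reduction in Section~\ref{sec:robust}.

\paragraph{Conventions}
The constructions depend on a sufficiently large power of two $K$ and use $\poly(K)$ variables. For general $n$ we take the largest $K$ that fits. The remaining variables are constant under both distributions and in all queries. We choose $c$ so that $n^c\le K/4$. An expectation without a subscript is uniform, and $\|f\|_1=\E|f|$, $\|f\|_2=(\E f^2)^{1/2}$. A \emph{restriction} of $f$ is obtained by fixing some of its variables.

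\section{Circuit Representation}
\label{sec:circ}

A \emph{vtree} is a binary tree whose leaves are the variables. A circuit \emph{structured} by a vtree has three kinds of units. Input units compute univariate functions. Sum units take linear combinations of units with the same scope. Product units multiply two units whose scopes are the two children of a vtree node. A PC is a circuit that computes a probability distribution. As in \citet{li21}, its parameters may be negative unless we say otherwise. Circuits structured by the same vtree are compatible.

\begin{mydef}[Chain]
A \emph{chain} of width $w$ in the order $x_1,\dots,x_n$ is a scalar function $\chi(x)=A_1(x_1)\cdots A_n(x_n)$, where the $A_i(x_i)$ are matrices with at most $w$ rows and columns. An \emph{HMM} with $w$ states is a chain of width $w$ that has non-negative entries and sums to one.
\end{mydef}

Our HMMs are thus time-inhomogeneous and emit on transitions. A chain has a polynomial-size circuit on every vtree whose leaves appear in its order: at each node, compute the entries of the matrix product over the interval below that node. This preserves non-negativity of the parameters.

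\begin{pro}
\label{pro:chain}
Let $\chi$ be a chain of width $w$ with rational entries. For any $f$, computing $\sum_x\chi(x)f(x)$ reduces to computing $\E_r[f]$ for at most two HMMs $r$ with $2w$ states in the same order.
\end{pro}
\begin{proof}
Add one bit to the state to record the sign of the product along a path. This writes $\chi$ as a difference of two non-negative chains. Compute their total masses by matrix multiplication, and normalize those that are nonzero.
\end{proof}

The \emph{rank} of $f$ at a set $S$ of variables is the rank of the matrix $f(x_S,x_{\bar S})$. If $f$ has a structured circuit of size $z$, then its rank at every vtree node is at most $z$. Indeed, once the variables outside the node are fixed, $f$ is a linear combination of the units with that scope. The rank at a disjoint union of sets is at most the product of the ranks at those sets.

\section{Robust Hardness of Expected Kernels}
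\label{sec:robust}

In this section we give a condition under which a function is hard to integrate. It concerns a single correlation and assumes nothing about how the function is represented.

Fix an order of the variables. A \emph{bond} is a pair $e=(u_e,v_e)$ of variables with domains of size $N$, a power of two. The bonds in a collection are always disjoint. A \emph{Hadamard matrix} is a square $\pm1$ matrix with orthogonal rows.

\begin{mydef}[Richness]
A collection of bonds is \emph{rich} if there are disjoint intervals $I_1,\dots,I_K$, $I'_1,\dots,I'_K$ of the order with at least $K^{3/2}$ heavy pairs. Here $(i,j)$ is \emph{heavy} if at least $K^4$ bonds have $u_e\in I_i$ and $v_e\in I'_j$.
\end{mydef}

\begin{mydef}[Wired Function]
A function $f$ is \emph{$K$-wired} in the given order if there are $b$ bonds with $N\ge(45b)^5$, an integer $0\le s\le b$, Hadamard matrices $H_e$, and a restriction $\tilde f$ of $f$ to the variables of the bonds, such that
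\begin{enumerate}[label=(\roman*),noitemsep]
\item the collection remains rich after any $s$ bonds are deleted, and
\item $\bigl|\E\bigl[\tilde f\prod_eH_e(u_e,v_e)\bigr]\bigr|\ge N^{-s/5}\max(1,\|\tilde f\|_2)$.
\end{enumerate}
\end{mydef}

\begin{thm}
\label{thm:robust}
Let $f$ be $K$-wired, with $\poly(K)$ variables, domains of size $\poly(K)$, and $|f|\le2^{\poly(K)}$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For an absolute constant $c_0>0$, perfect matchings in cubic graphs with at most $c_0K^{1/4}$ vertices can be counted in polynomial time with polynomial advice and four queries. Each query asks for $\E_r[f]$ to $\poly(K)$ bits, where $r$ is an HMM with $48$ states in the given order.
\item The rank of $f$ at some prefix of the order is at least $2^{K^4}$.
\end{enumerate}
\end{thm}

Counting perfect matchings in cubic graphs is \#P-complete \citep{dl92}, so (a) is a hardness statement.

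If $\tilde f$ were exactly $\prod_eH_e$, a change of basis would turn each bond into a wire that copies a value between two distant positions of a chain. But $\tilde f$ may consist almost entirely of an arbitrary error. The next proposition gives up $s$ bonds and turns the others into binary wires with weak, local noise. We write $\|\cdot\|$ for the operator norm. The proof is in Appendix~\ref{app}.

\begin{pro}
\label{pro:extract}
Let $f$ be $K$-wired. There are a set of at most $s$ deleted bonds and vectors $\varphi_i^0,\varphi_i^1\in\R^N$ of length at most one for each bond variable $i$, with the following property. For bit strings $y,y'$ indexed by the surviving bonds, and extended by zeros to the deleted ones, let
\[
G(y,y')=\sum_{u,v}\tilde f(u,v)\prod_e\varphi_{u_e}^{y_e}(u_e)\,\varphi_{v_e}^{y'_e}(v_e).
\]
Then
\[
G=g\Bigl(I+\sum_{j\ge1}\Delta_j\Bigr),\qquad |g|\ge\tfrac12N^{-3s/5},\qquad\|\Delta_j\|\le10^{-j},
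\]
where $\Delta_j$ is a linear combination of tensor products of $2\times2$ matrices with $j$ non-identity factors.
\end{pro}

Exact counting needs exponentially small error. We obtain it from the code of \citet{shor95}. Divide $K^2$ bits into $K$ groups of size $K$, and define the orthonormal vectors
\[
c_a=\Bigl(\frac{\mathbf e_{0\cdots0}+(-1)^a\,\mathbf e_{1\cdots1}}{\sqrt2}\Bigr)^{\otimes K},\qquad a\in\{0,1\},
\]
where $\mathbf e_y$ is a standard basis vector. If the groups are consecutive, each $c_a$ is a chain of width two. We recall the standard property of this code.

\begin{pro}
\label{pro:code}
If $E$ is a tensor product of $K^2$ matrices of size $2\times2$ with fewer than $K$ non-identity factors, then the matrix $(c_a^\top Ec_{a'})_{a,a'}$ is a multiple of the identity.
\end{pro}
\begin{proof}
The value $c_a^\top Ec_{a'}$ is a product over the groups. Each group contains an identity factor, so its terms between $\mathbf e_{0\cdots0}$ and $\mathbf e_{1\cdots1}$ vanish. Its contribution therefore depends only on $a+a'\bmod2$. Some group contains only identity factors, and it contributes zero when $a\ne a'$.
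\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Apply Proposition~\ref{pro:extract}. The surviving bonds are rich.

For (b), take $K^4$ bonds of one heavy pair and set $y_e=y'_e=0$ on all others. The resulting principal submatrix of $G/g$ is within $1/9$ of the identity, so it has rank $2^{K^4}$. Some prefix contains one of the two intervals and misses the other. The submatrix is obtained from the matrix of $f$ at this prefix by linear maps on rows and columns, up to transposition. This proves (b).

\emph{The advice.} The heavy pairs form a bipartite graph on $2K$ vertices with average degree at least $\sqrt K$. There is an absolute constant $C_0$ such that average degree at least $C_0m^2$ forces a subdivision of the complete graph on $m$ vertices \citep{bt98,ks96}. Fix such a subdivision with $m=\Omega(K^{1/4})$.

Each of its edges has at least $K^4$ bonds. By the Erd\H{o}s--Szekeres theorem, some $K^2$ of them appear in the same order, or in opposite orders, in their two intervals. Call these bonds the \emph{bundle} of the edge. Divide each bundle into $K$ groups of size $K$ that are consecutive at both ends. The advice contains these choices, the order, the restriction, and the vectors $\varphi_i^0,\varphi_i^1$.

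\emph{The instance.} Given a cubic graph $\Gamma$ with at most $m$ vertices, let $\Gamma'$ be its subdivision inside the stored one. Assign a logical bit to every edge of $\Gamma'$. For a vertex $\nu$ of degree three, let $\theta_\nu$ be the indicator that exactly one incident bit is one. For a vertex of degree two, let it be the indicator that the two incident bits agree.

Let $\mathbf a$ and $\mathbf b$ be the products of the $\theta_\nu$ over the left and right vertices of $\Gamma'$. Both are vectors indexed by all the logical bits, and $Z=\mathbf a^\top\mathbf b$ is the number of perfect matchings of $\Gamma$. Each $\theta_\nu$ has at most three nonzero entries. Hence the product of the lengths of $\mathbf a$ and $\mathbf b$ is at most $3^K$, and $Z\le3^K$.

Let $\mathcal C$ be the isometry that encodes each logical bit $a$ as $c_a$ on its bundle and sets all other surviving bonds to zero. By Proposition~\ref{pro:code}, applied to each bundle,
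\[
\mathcal C^\top\Bigl(I+\sum_{1\le j<K}\Delta_j\Bigr)\mathcal C=\kappa I,\qquad\text{where }\kappa\ge8/9.
\]
The remaining $\Delta_j$ have total norm at most $\eta=2\cdot10^{-K}$. Therefore
\[
(\mathcal C\mathbf a)^\top G\,(\mathcal C\mathbf b)=g(\kappa Z+\epsilon_1),\qquad|\epsilon_1|\le3^K\eta.
\]
Now replace each $\theta_\nu$ by the indicator that all incident bits are zero. The same expression becomes $g(\kappa+\epsilon_2)$ with $|\epsilon_2|\le\eta$. The ratio of the two values is within $4\cdot3^K\eta<1/4$ of $Z$, so rounding it gives $Z$.

\emph{The queries.} By the definition of $G$, each value has the form $\sum_x\chi(x)f(x)$. The function $\chi$ is a product of univariate factors and of one factor for each vertex of $\Gamma'$. The vertex factors lie in disjoint intervals. Each is a sum of at most three products of at most three codewords, with the bit $y$ at variable $i$ replaced by the function $\varphi_i^y$. So $\chi$ is a chain of width at most $3\cdot2^3=24$, which can be written down in polynomial time. Proposition~\ref{pro:chain} gives the four queries.

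Finally, $|g|\ge2^{-\poly(K)}$ and $|f|\le2^{\poly(K)}$. It therefore suffices to keep $\poly(K)$ bits of the chain entries and of the answers.
\end{proof}

\section{Robust Hardness in Action}
\label{sec:action}

It remains to find distant distributions such that every function separating them is wired, in every order. In this section distributions are written as densities with respect to the uniform measure.

\subsection{MMD Between Hidden Markov Models}

Set
\[
R=K^{13},\qquad L=53KR,\qquad 2^h=K^{803},\qquad N=2^{16h},\qquad t=K^2.
\]
Fix a surjective $\F_2$-linear map $\ell:\F_N\to\F_2^h$. A \emph{block} consists of $L$ variables in $\F_N$. A \emph{check} is a tuple $j=(j_0,\dots,j_{52})$ of distinct positions in the block. It is \emph{satisfied} when
\[
\ell_j(x):=\ell\Bigl(x_{j_0}+\sum_{w=1}^{26}x_{j_{2w-1}}x_{j_{2w}}\Bigr)=0.
\]
There are at most $L^{53}\le K^{800}$ checks. A uniform block satisfies each with probability exactly $2^{-h}$. A \emph{planted} block is a uniform block conditioned to satisfy one uniformly chosen check.

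Let $p'$ and $q'$ be distributions on $t$ blocks. Under $p'$ a uniformly random set of blocks of odd size is planted, under $q'$ a set of even size is planted, and the other blocks are uniform. Our pair is
\[
p=(p')^{\otimes K},\qquad q=(q')^{\otimes K}.
\]
Both are HMMs with $\poly(K)$ states. The state holds the parity so far, whether the current block is planted, the chosen check, and the values of its $53$ variables.

\begin{pro}
\label{pro:hmm}
If $|f|\le1$ and $|\E_p f-\E_q f|\ge2K\cdot2^{-K}$, then $f$ is $K$-wired in every order.
\end{pro}

The proof needs many disjoint checks whose bonds are well spread. Given an order, divide a block into consecutive \emph{zones} $0,\dots,52$ of equal size. A check is \emph{aligned} if $j_i$ lies in zone $i$ for every $i$. The aligned checks form a fraction $\delta\ge53^{-53}$ of all checks. The \emph{bonds} of a check are its $26$ pairs $(x_{j_{2w-1}},x_{j_{2w}})$. The following is proved in Appendix~\ref{app}.

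\begin{pro}
\label{pro:family}
For every order there is a random set $J$ of $R$ pairwise disjoint aligned checks with two properties. A uniform element of $J$ is a uniform aligned check. Moreover, in every outcome, the bonds of any $52K^6$ checks of $J$ are rich.
\end{pro}

\begin{proof}[Proof of Proposition~\ref{pro:hmm}]
Let
\begin{equation}
\label{eq:W}
W_j(x)=2^h\,\mathbf 1[\ell_j(x)=0]-1=\sum_{\alpha\in\F_2^h\setminus\{0\}}(-1)^{\alpha\cdot\ell_j(x)}.
\end{equation}
The planted density minus the uniform density is the average $d$ of the $W_j$. Thus $\|d\|_1\le2$ and $p'-q'=\pm2^{1-t}d^{\otimes t}$.

We first split $d$ into two parts. Put $D=104K^6$. Markov's inequality for polynomials states that $|P'(0)|\le2D^2\max_{[0,1]}|P|$ when $\deg P\le D$. By duality there is a signed measure $\tau$ on $[0,1]$, of total variation at most $2D^2\le R/2$, whose moments satisfy $m_1=1$ and $m_0=m_2=\dots=m_D=0$. With $W_S=\prod_{j\in S}W_j$, we get
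\[
\sum_{j\in J}W_j=\int\prod_{j\in J}(1+\theta W_j)\,d\tau(\theta)-\sum_{S\subseteq J,\ |S|>D}m_{|S|}W_S.
\]
The checks in $J$ are disjoint, so the integrand is a probability density for every $\theta\in[0,1]$. The integral therefore has $L_1$ norm at most $R/2$. Divide by $R$, average over $J$, and add the contribution of the unaligned checks. This gives $d=d_0+d_1$ with
\[
\|d_0\|_1\le2(1-\delta)+\delta/2\le2-\delta,\qquad
d_1=-\frac{\delta}{R}\,\E_J\sum_{S\subseteq J,\ |S|>D}m_{|S|}W_S.
\]
We use such a splitting in each block, for the order induced on that block.

Next we reduce to one block. Replace the $K$ copies of $p'$ by $q'$ one at a time. By averaging, some restriction of $f$ to a single copy has advantage at least $2\cdot2^{-K}$ between $p'$ and $q'$. Expand
\[
d^{\otimes t}=d_0^{\otimes t}+\sum_{i=1}^td_0^{\otimes(i-1)}\otimes d_1\otimes d^{\otimes(t-i)}.
\]
The first term contributes at most $2(1-\delta/2)^t\le2^{-K}$ to the advantage. In each other term, the factors other than $d_1$ have $L_1$ norm at most $2^{t-1}$ in total. So some restriction $f_1$ to one block has $|\E[f_1d_1]|\ge2^{-K}/t$.

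Since $|m_i|\le R/2$, some outcome of $J$ satisfies $\sum_{|S|>D}|\E[f_1W_S]|\ge2^{-K}/t$. On the other hand, $\sum_{|S|>D}(2R)^{-|S|}\le2^{-D}<2^{-K}/t$. Hence some $S\subseteq J$ with $|S|>D$ has $|\E[f_1W_S]|\ge(2R)^{-|S|}$.

Expand $W_S$ by \eqref{eq:W}, choose the term with the largest correlation, and fix the variables outside the bonds of $S$ by averaging. For $\alpha\ne0$ the matrix $((-1)^{\alpha\cdot\ell(uv)})_{u,v}$ is Hadamard. We obtain a restriction $\tilde f$ with
\[
\Bigl|\E\Bigl[\tilde f\prod_eH_e\Bigr]\Bigr|\ge(2R\,2^h)^{-|S|}\ge N^{-s/5},\qquad s=\lfloor|S|/2\rfloor.
\]
The last inequality uses $s\ge|S|/3$ and $2^{h/15}\ge2R$. Deleting $s$ bonds leaves at least $D/2=52K^6$ checks intact, so the remaining bonds are rich. Finally, $\|\tilde f\|_2\le1$, and $b\le26R$ gives $N\ge(45b)^5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), compute in each copy the parity of the number of blocks that satisfy some check. This differs from the parity of the planted set with probability at most $tK^{800}2^{-h}=1/K$. The majority over the $K$ copies errs with probability at most $2^KK^{-K/2}\le2^{-K-1}$ under either model.

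For (ii), observe that
\[
\mmd_k^2(p,q)\le2\max_{x'}\bigl|\E_p\,k(\cdot,x')-\E_q\,k(\cdot,x')\bigr|.
\]
If $\mmd_k(p,q)\ge2^{-K/4}$, then some $f=k(\cdot,x')$ satisfies the hypothesis of Proposition~\ref{pro:hmm}. It is wired in the leaf order of any vtree. Moreover, $\E_r[f]$ is the expected kernel between $r$ and the point mass at $x'$. Theorem~\ref{thm:robust}(a) applies.

For (iii), order the leaves of the vtree by visiting the larger child first at every node. Every prefix is then a disjoint union of at most $1+\log_2n$ subtrees. By Theorem~\ref{thm:robust}(b), a circuit of size $z$ for $f$ satisfies $z^{1+\log_2n}\ge2^{K^4}$. Hence $z\ge2^K$.
\end{proof}

\subsection{Unbounded Kernels}

The argument above used boundedness to discard a term of small $L_1$ norm. To avoid this, we put the useful information where the density almost vanishes.

Let $\Gamma_0$ be the graph on $\F_{K^8}^2$ that joins distinct vertices $(a,b)$ and $(a',b')$ when $b+b'=aa'$. Set
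\[
N=K^{320},\qquad C=K^{24},\qquad\beta=K^{-128}/C.
\]
A block now has a variable $x_i\in\F_2^{\log_2N}$ for each vertex, a counter $z\in\{0,\dots,C-1\}$, and a sign $y\in\{\pm1\}$. Let
\[
\Lambda=\#\{\text{edges }\{i,j\}\text{ of }\Gamma_0:\ x_i\cdot x_j=1\}-z.
\]
There are fewer than $C$ edges, so $\Lambda=0$ has uniform probability $1/C$. For $\sigma\in\{\pm1\}$ define the density
\[
\pi_\sigma=\frac{\Lambda^2+\beta(1+\sigma y/2)}{A},\qquad A=\E[\Lambda^2]+\beta\in[1,C^2+1].
\]
Under $\pi_\sigma$ the event $\Lambda=0$ has probability $\rho=\beta/(AC)$. Given this event, $y=\sigma$ with probability $3/4$.

Let $T=\lceil12\log_2K/\rho\rceil$, so that $17\ln K\le\rho T\le18\ln K$. Choose signs $\sigma_1,\dots,\sigma_K$, and draw $T$ independent blocks from each $\pi_{\sigma_i}$. The distribution $p$ chooses the signs uniformly subject to $\prod_i\sigma_i=-1$. The distribution $q$ does so subject to $\prod_i\sigma_i=1$.

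The function $\Lambda$ is a sum of $\poly(K)$ products of univariate functions, and so is $\pi_\sigma$. Thus $p$ and $q$ are chains of polynomial width that can be constructed in polynomial time. Write $\|f\|_q=(\E_qf^2)^{1/2}$. The following is proved in Appendix~\ref{app}.

\begin{pro}
\label{pro:signed}
If $\|f\|_q\le1$ and $|\E_pf-\E_qf|\ge2^{-K}$, then $f$ is $K$-wired in every order.
\end{pro}

Every assignment has probability at least $2^{-\poly(K)}$ under $q$. Such an $f$ therefore also satisfies the bound $|f|\le2^{\poly(K)}$ required by Theorem~\ref{thm:robust}.

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
Estimate $\sigma_i$ by the majority of $y$ among its blocks with $\Lambda=0$. By the Chernoff bound, an error or a tie has probability at most
\[
\bigl(1-\rho(1-\sqrt3/2)\bigr)^T\le e^{-\rho T/8}\le K^{-2}.
\]
Multiplying the $K$ estimates shows that $\tv(p,q)\ge1-2/K$.

Let $k$ satisfy the hypotheses, and put $w(x')=\E_p\,k(\cdot,x')-\E_q\,k(\cdot,x')$. Suppose first that some $x'$ has $|w(x')|\ge2^{-K}(1+\|k(\cdot,x')\|_q)$. Then $f=k(\cdot,x')/(1+\|k(\cdot,x')\|_q)$ satisfies the hypotheses of Proposition~\ref{pro:signed}.

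Otherwise, the second moment condition gives $\|w\|_q\le2^{1-K}$. Then $f=2^{K-1}w$ satisfies those hypotheses, because $\E_pw-\E_qw=\mmd_k^2(p,q)\ge2^{-K/2}$.

In both cases $\E_r[f]$ reduces to the expected kernel problem. In the second case this uses Proposition~\ref{pro:chain} for $p$ and $q$. Theorem~\ref{thm:robust}(a) completes the proof.
\end{proof}

\subsection{Kernel Learning, Stein Discrepancies and Expected Predictions}

The complexity assumption behind our negative answer cannot be weakened.

\begin{cor}
The following are equivalent.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For all families of polynomial-size HMMs with $\tv(p_n,q_n)\ge1/2$, there are tractable kernels with $|k_n|\le1$ and $\mmd_{k_n}(p_n,q_n)\ge1/\poly(n)$.
\item $\#\mathrm P\subseteq\mathrm{FP}/\poly$.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem~\ref{thm:main} shows that (i) implies (ii). Conversely, let $f=\operatorname{sign}(p_n-q_n)$ and $k_n(x,x')=f(x)f(x')$. Then $\mmd_{k_n}=2\,\tv$. After clearing denominators, $\E_r[f]$ is a difference of two \#P functions of the descriptions of $r$, $p_n$ and $q_n$.
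\end{proof}

Call $k$ a \emph{Stein kernel} for $q$ if $\E_q\,k(\cdot,x')=0$ for all $x'$. Its squared Stein discrepancy at $r$ is $M_k(r,r)$. The quantity $\E_{x,x'\sim q}[k(x,x')^2]$ is its variance under the null hypothesis. The kernels of \citet{yang18} are examples.

\begin{cor}
Let $p_n,q_n$ be the pair of Theorem~\ref{thm:l2}, and fix any vtrees.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Let $k_n$ be Stein kernels for $q_n$ with null variance at most one and $M_{k_n}(p_n,p_n)\ge2^{-n^c}$. Then computing $M_{k_n}(r,r)$ for a given PC $r$ is \#P-hard.
\item Let $Y$ be a uniform sign, and draw $X$ from $p_n$ or $q_n$ according to $Y$. If predictors $f_n$ have mean squared error at most $1-2^{-n^c}$, then computing the expected prediction $\E_r[f_n]$ is \#P-hard.
\end{enumerate}
\end{cor}
\begin{proof}
For (i), we have $M_k(p,p)=\mmd_k^2(p,q)$. Also, $M_k(r,r')$ can be recovered from the values at $r$, $r'$ and $(r+r')/2$. For (ii), the error bound gives $|\E_pf-\E_qf|\ge2^{-n^c}$ and $\|f\|_q\le2\sqrt2$. Apply Proposition~\ref{pro:signed} and Theorem~\ref{thm:robust} to $f/3$.
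\end{proof}

In (ii), the constant predictor has error one, while the test in the proof of Theorem~\ref{thm:l2} has error tending to zero.

\paragraph{Remark.}
The Stein algorithm of \citet{li21} assumes a deterministic target, meaning that the inputs of each sum unit have disjoint supports. For such targets the conclusion of Theorem~\ref{thm:l2} fails. If $q$ is deterministic, positive and compatible with $p\ne q$, then $f=p/q-1$ has a small compatible circuit \citep{atlas21}. The kernel $f(x)f(x')/\|f\|_q^2$ is then a tractable Stein kernel with null variance one, and its squared discrepancy is $\chi^2(p\,\|\,q)\ge4\,\tv(p,q)^2$. Without determinism, no choice of Stein operator restores this guarantee unless $\#\mathrm P\subseteq\mathrm{FP}/\poly$.

\section{Related Work}

Earlier hardness results for circuit expectations exhibit particular hard integrands, using circuits with mismatched structure \citep{khosravi19,li21,atlas21}. Restructuring sometimes removes the mismatch \citep{zhang25}. Our theorems concern every integrand that is informative about a compatible pair, on every vtree. \citet{leland25} show that approximating arbitrary distributions by tractable models is hard, whereas our distributions are tractable to begin with. \citet{bcfm26} give a randomized approximation scheme for the total variation distance between monotone PCs on a common vtree. It applies to our HMMs, so the obstruction is specific to exact integration.

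The closest limitations of MMD restrict either the order of the quantifiers or the form of the kernel. \citet{lh26} show that every normalized kernel misses some parity defect. That defect is chosen after the kernel, and a product kernel tailored to it detects it. \citet{kurkin25} give a pair of distributions that defeats all normalized stationary kernels on the hypercube. \citet{dm21} separate fixed kernels from learned features. On the positive side, \citet{bai19} construct small and faithful discriminator classes for several model families. Theorem~\ref{thm:main} shows that HMMs have no bounded class of this kind with tractable expectations, unless $\#\mathrm P\subseteq\mathrm{FP}/\poly$.

Our proofs borrow several ideas. Combining repetition with parity is the polarization technique of \citet{sv03}. Using approximate degree against sparse intersections, and its dual form, follow \citet{razborov03} and \citet{sherstov11}. The code is Shor's, and random Pauli conjugation is standard in quantum authentication \citep{barnum02}. \citet{abn23} use fault tolerance to prove hardness for a constructed family of noisy tensor networks. In our setting the perturbation is arbitrary and may exceed the signal by an exponential factor. The choice of deleted bonds resembles the choice of a core in arguments about spread set systems \citep{alwz21}.

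\section{Conclusion}

We showed that two compatible HMMs can be almost disjoint while every bounded kernel that separates them is \#P-hard to integrate. For circuits with negative weights, the same holds for unbounded kernels, Stein kernels and predictors. These are worst-case asymptotic results. The polynomials in our constructions have very large degree, and we have not optimized them. We leave open whether Theorem~\ref{thm:l2} holds for circuits with non-negative parameters.

\appendix
\section{Proofs}
\label{app}

\begin{proof}[Proof of Proposition~\ref{pro:extract}]
We may assume $\|\tilde f\|_2\le1$, since scaling back can only increase $|g|$. Put $\gamma=N^{-s/5}$ and $\mu=(8/N)^{1/4}$. Then $\mu\le N^{-1/5}\le1/(45b)$.

\emph{Change of basis.} Define the $N^b\times N^b$ matrix
\[
F(u,u')=\E_v\Bigl[\tilde f(u,v)\prod_eH_e(u'_e,v_e)\Bigr].
\]
By hypothesis $|N^{-b}\tr F|\ge\gamma$. By Parseval's identity, its Frobenius norm satisfies $N^{-b}\|F\|_{\mathrm F}^2\le1$.

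Identify each domain with $\F_2^{\log_2N}$. The $N^2$ real Pauli matrices are the maps $\mathbf e_u\mapsto(-1)^{a'\cdot u}\mathbf e_{u+a}$. They are orthogonal matrices, they form an orthogonal basis of the $N\times N$ matrices, and all except the identity are traceless. Expand $F=\sum_P\hat F(P)P$ over their tensor products $P=\bigotimes_eP_e$. Then
\[
\sum_P\hat F(P)^2\le1,\qquad|\hat F(I)|\ge\gamma.
\]
Let $\supp P$ be the set of bonds with $P_e\ne I$.

\emph{Random compression.} Choose independent Haar-random $N\times2$ matrices $V_e$ with orthonormal columns, and let $V=\bigotimes_eV_e$. Write
\[
B=V^\top FV=\sum_SB_S\otimes I,\qquad B_S=\sum_{\supp P=S}\hat F(P)\bigotimes_{e\in S}V_e^\top P_eV_e.
\]
If $P_e\ne I$, each entry of $V_e^\top P_eV_e$ has mean zero and second moment at most $2/N$. For a diagonal entry the second moment is $2\|(P_e+P_e^\top)/2\|_{\mathrm F}^2/(N(N+2))$. For an off-diagonal entry it is at most $1/(N-1)$, since one column is uniform on the unit sphere orthogonal to the other. Hence $\E_V\|V_e^\top P_eV_e\|_{\mathrm F}^2\le\mu^4$.

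Multiplying each $V_e$ by an independent uniform Pauli matrix preserves its distribution. It multiplies $V^\top PV$ by a sign, and the signs for distinct $P$ are uncorrelated. Cross terms therefore vanish, and
\[
Y:=\sum_S\mu^{-4|S|}\|B_S\|_{\mathrm F}^2\quad\text{satisfies}\quad\E_VY\le1.
\]
Also $Y\ge\hat F(I)^2\ge\gamma^2$ for every $V$. The number $g_0=2^{-b}\tr B$ has mean $\hat F(I)$, so $\E_V[g_0^2-\gamma^2Y]\ge0$. Fix $V$ with $g_0^2\ge\gamma^2Y$. Then
\begin{equation}
\label{eq:decay}
|g_0|\ge\gamma^2,\qquad\|B_S\|_{\mathrm F}\le\mu^{2|S|}|g_0|/\gamma.
\end{equation}

\emph{Deleting bonds.} The factor $1/\gamma$ in \eqref{eq:decay} is exponentially large, and we now remove it. Consider the following functionals on $2\times2$ matrices:
\[
\omega_0(X)=\tfrac12\tr X,\quad\omega_1(X)=X_{01},\quad\omega_2(X)=X_{10},\quad\omega_3(X)=\tfrac12(1,1)X(1,-1)^\top.
\]
Each has norm at most one with respect to $\|\cdot\|_{\mathrm F}$. Each of the last three pairs $X$ with two unit vectors, and vanishes on $I$. With $Z=\operatorname{diag}(1,-1)$, the dual basis is
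\[
E_0=I,\quad E_1=\mathbf e_0\mathbf e_1^\top+Z/2,\quad E_2=\mathbf e_1\mathbf e_0^\top-Z/2,\quad E_3=Z.
\]
These matrices have operator norm at most $3/2$.

Expand $B=\sum_\sigma g_\sigma\bigotimes_eE_{\sigma_e}$ over $\sigma\in\{0,1,2,3\}^b$. Let $|\sigma|$ be the number of nonzero entries. The coefficient $g_\sigma=(\bigotimes_e\omega_{\sigma_e})(B)$ receives contributions only from sets $S\supseteq\supp\sigma$. By \eqref{eq:decay},
\[
|g_\sigma|\le\mu^{2|\sigma|}(1+\mu^2)^b|g_0|/\gamma\le2\mu^{2|\sigma|}|g_0|/\gamma.
\]
Choose $\sigma$ to maximize $|g_\sigma|\mu^{-|\sigma|}$, and set $g=g_\sigma$. Comparing with the zero vector gives
\[
|g_0|\le|g|\mu^{-|\sigma|}\le2\mu^{|\sigma|}|g_0|/\gamma.
\]
So $\mu^{|\sigma|}\ge\gamma/2>N^{-(s+1)/5}$. It follows that $|\sigma|\le s$ and $|g|\ge\mu^{|\sigma|}|g_0|\ge\gamma^3/2$.

Delete each bond $e\in\supp\sigma$ by applying $\omega_{\sigma_e}$ to it. The matrix left on the surviving bonds is
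\[
G=g\Bigl(I+\sum_{\sigma'\ne0}\frac{g_{\sigma+\sigma'}}{g}\bigotimes_eE_{\sigma'_e}\Bigr),
\]
where $\sigma'$ is supported on the surviving bonds. By maximality, $|g_{\sigma+\sigma'}/g|\le\mu^{|\sigma'|}$. Let $\Delta_j$ collect the terms with $|\sigma'|=j$. Then $\|\Delta_j\|\le(3b\cdot\tfrac32\mu)^j\le10^{-j}$.

Finally, $G$ has the stated form. On a surviving bond, $\varphi_{u_e}^y=V_e\mathbf e_y$ and $\varphi_{v_e}^y=N^{-1}H_e^\top V_e\mathbf e_y$. On a deleted bond, the two unit vectors of $\omega_{\sigma_e}$ take the place of $\mathbf e_y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:family}]
Divide each zone into $K$ consecutive segments of $R$ variables. The \emph{address} of an aligned check is the element of $([K]^2)^{26}$ that lists the segments containing its bonds. A \emph{small box} is a product $U_1\times\dots\times U_{26}$ with $U_w\subseteq[K]^2$ and $|U_w|<K^{3/2}$. It contains less than a fraction $K^{-13}=1/R$ of all addresses.

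Draw $R$ independent uniform addresses, and let $m=26K^2$. A given small box contains at least $m$ of them with probability at most $\binom RmR^{-m}\le1/m!$. There are at most $2^m<m!$ small boxes. So for some list of addresses, every small box contains fewer than $m$ entries. Each segment has $R$ variables, so this list can be realized by a set $J_0$ of disjoint aligned checks.

Let $J$ be the image of $J_0$ under independent uniform permutations of the segments in each zone and of the variables in each segment. These permutations act transitively on aligned checks, which gives the first property. They also preserve disjointness and the property of small boxes.

Suppose that the bonds of $S\subseteq J$ are not rich. Let $U_w$ be the set of segment pairs that contain the $w$-th bond of at least $K^4$ checks of $S$. The segments span disjoint intervals of the order, so $|U_w|<K^{3/2}$ for every $w$. Fewer than $26K^2$ checks of $S$ have their address in $U_1\times\dots\times U_{26}$. At most $26K^2\cdot K^4$ have their address outside it. Hence $|S|<52K^6$.
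\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:signed}]
We compare $p$ and $q$ with two distributions that are close to each other. Let $\psi=(-1)^\Lambda$, and define the probability densities
\[
\pi'_\sigma=\frac{\Lambda^2+\beta\bigl(1+\sigma y(1-\psi)/2\bigr)}{A},\qquad\text{so that}\qquad\pi_\sigma-\pi'_\sigma=\frac{\sigma\beta}{2A}\,y\psi.
\]
Let $p'$ and $q'$ be the mixtures obtained by replacing $\pi_\sigma$ with $\pi'_\sigma$ in $p$ and $q$.

\emph{The modified pair is close.} On a block put $\langle a,a'\rangle_*=\E[aa'/\pi_+]$, and use the product inner product on several blocks. Each $\pi\in\{\pi_\pm,\pi'_\pm\}$ satisfies $|\pi-\pi_+|\le3\beta/(2A)$. Also $\pi_+\ge\beta/(2A)$ everywhere, and $\pi_+\ge1/A$ when $\Lambda\ne0$. Therefore
\begin{equation}
\label{eq:chi}
\|\pi\|_*^2=1+\|\pi-\pi_+\|_*^2\le1+\frac{9\beta^2}{4A^2}\Bigl(\frac{2A}{\beta C}+A\Bigr)\le1+7\rho,
\qquad(1+7\rho)^T\le K^{126}.
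\end{equation}
The difference $\pi'_+-\pi'_-$ has mean zero, vanishes when $\Lambda=0$, and is at most $2\beta/A$ in absolute value. Thus
\[
|\langle\pi'_\sigma,\pi'_+-\pi'_-\rangle_*|=|\langle\pi'_\sigma-\pi_+,\pi'_+-\pi'_-\rangle_*|\le3\beta^2/A.
\]
So the numbers $a_\pm=\|\pi'_\pm\|_*^2$ are within $3\beta^2/A=3\rho K^{-128}$ of $a_0=\langle\pi'_+,\pi'_-\rangle_*$. All three are at most $1+7\rho$ in absolute value. Hence
\[
\bigl\|(\pi'_+)^{\otimes T}-(\pi'_-)^{\otimes T}\bigr\|_*^2=a_+^T+a_-^T-2a_0^T\le6\rho T\,K^{-128}K^{126}\le\tfrac1{16}.
\]
Now $q'-p'$ is $2^{1-K}$ times the $K$-th tensor power of this difference. Let $\nu=\pi_+^{\otimes KT}$. Since $q\ge2^{-K}\nu$, we have $\|f\|_\nu\le2^{K/2}$. The Cauchy--Schwarz inequality gives
\[
|\E_{p'}f-\E_{q'}f|\le2^{1-K}4^{-K}2^{K/2}\le4^{-K}.
\]

\emph{Reduction to one block.} It follows that $f$ has advantage at least $2^{-K}/4$ between $p$ and $p'$, or between $q$ and $q'$. Fix signs $\sigma_1,\dots,\sigma_K$ that retain this advantage, and replace the $KT$ blocks one at a time. We find a block, and a product density $\xi$ on the other blocks, such that
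\begin{equation}
\label{eq:corr}
\E_\xi\,\bigl|\E[y\psi f]\bigr|\ge\frac{2^{-K}}{4KT}.
\end{equation}
The inner expectation is uniform on the chosen block. By \eqref{eq:chi} we have $\|\xi\|_*\le K^{63K}$. Using Cauchy--Schwarz and $\pi_+\ge\beta/(2A)$, we also get
\begin{equation}
\label{eq:norm}
\E_\xi\bigl[(\E f^2)^{1/2}\bigr]\le\|\xi\|_*\,(2A/\beta)^{1/2}\|f\|_\nu\le K^{63K}2^{K/2}\poly(K).
\end{equation}

\emph{Finding the bonds.} With its loops included, $\Gamma_0$ is $K^8$-regular on $K^{16}$ vertices. Two distinct vertices have one common neighbor if their first coordinates differ, and none otherwise. Squaring the adjacency matrix shows that its nontrivial eigenvalues are at most $K^4$ in absolute value. By the expander mixing lemma, any two disjoint sets of more than $K^{12}$ vertices are joined by an edge.

Divide the variables $x_i$ of the block into $2K$ consecutive intervals $I_1,\dots,I_K,I'_1,\dots,I'_K$, each containing $K^{15}/2$ of them. For each pair $(I_i,I'_j)$, greedily select $2K^4$ edges between the two intervals. After each selection, discard both endpoints and all their neighbors. At most $4K^6(K^8+1)\le K^{15}/4$ vertices are ever discarded, so the process succeeds. It yields an induced matching with $b=2K^6$ edges, which we take as the bonds. They remain rich after any $s=K$ deletions, and $N\ge(45b)^5$.

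Let $\zeta$ be an assignment to all variables outside the bonds, and let $f_\zeta$ be the corresponding restriction. Because the matching is induced, $y\psi$ restricts to $\pm\prod_eH_e(u_e,v_e)$. Each $H_e$ is the Hadamard matrix $((-1)^{u\cdot v})$ with some rows and columns negated. Draw $\zeta$ from $\xi$ on the other blocks and uniformly on the chosen block. For large $K$, \eqref{eq:corr} and \eqref{eq:norm} imply
\[
\E_\zeta\Bigl|\E\Bigl[f_\zeta\prod_eH_e\Bigr]\Bigr|\ge K^{-64K}\,\E_\zeta\bigl[1+\|f_\zeta\|_2\bigr].
\]
Some $\zeta$ therefore satisfies this inequality without the outer expectations. Since $K^{-64K}=N^{-s/5}$, the function $f$ is $K$-wired.
\end{proof}

\end{document}
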